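# A short proof of Le Breton's limit theorems for Gaussian stochastic approximation

Claude

*Autonomous unpublished manuscript*

The scalar linear Robbins–Monro procedure driven by a continuous-time Gaussian martingale is revisited. When the variance of the martingale is unbounded and has square summable relative jumps, Le Breton (1994) found the exact asymptotic behaviour of the estimate and of the cost for every positive gain. Both of his theorems are proved here, under his assumptions, from textbook properties of Brownian motion. The error is written as a rescaled, time-changed Brownian motion. One substitution then turns the cost into an ordinary integral, in which neither the jumps nor the initial value need separate treatment.

Brownian motion * Gaussian martingale * law of the iterated logarithm * quadratic cost * stochastic approximation * time change

## 1. Introduction

The procedure of Robbins and Monro (1951), with steps of order $1/n$, has three asymptotic regimes, according as its normalized gain is above, at or below $\frac12$. Lai and Robbins (1979) described them in discrete time, both for the estimate and for the cumulative cost of the design. See Zhang (2016) for multivariate limit theorems and Brownian approximations of the estimate. For continuous time and martingale errors, convergence, rates and averaging are treated by Valkeila and Melnikov (1999), Le Breton and Novikov (1999) and Lazrieva et al. (2007). This note concerns the two main theorems of Le Breton (1994), which describe all three regimes for a linear Gaussian scheme whose clock may both jump and grow continuously.

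Let $V$ be a deterministic, nondecreasing, càdlàg function with $V_0=0$. Let $m$ be a Gaussian martingale, that is, a càdlàg process with independent centred Gaussian increments, such that $m_0=0$ and $Em_t^2=\sigma^2V_t$, $\sigma>0$. The response $Y$ to a design $X$ obeys

$$\mathrm dY_t=\beta(\theta-X_t)\,\mathrm dV_t+\mathrm dm_t ,$$

and $\theta$ is to be estimated. Given a guess $b$ of the slope $\beta$, with $a=\beta/b>0$, one updates the estimate by $\mathrm d\theta^a_t=(bV_t)^{-1}\mathrm dY_t$ and takes $X_t=\theta^a_{t-}$. The procedure starts at time $t_0$ from a real number $\theta_0$. Its error $Z=\theta^a-\theta$ therefore solves

$$\mathrm dZ_t=-aZ_{t-}\frac{\mathrm dV_t}{V_t}+\frac{\mathrm dm_t}{bV_t},\qquad Z_{t_0}=\theta_0-\theta, \tag{1}$$

and its cost is

$$C_t=\int_{t_0}^tZ_{s-}^2\,\mathrm dV_s .$$

Integrals from $t_0$ to $t$ are taken over $]t_0,t]$. With $\delta_s=(V_s-V_{s-})/V_s$, Le Breton's assumptions are

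$$V_{t_0}>0,\qquad V_\infty=+\infty,\qquad \sum_{s>t_0}\delta_s^2<+\infty,\qquad a\delta_s<1\ \text{ for } s>t_0. \tag{H}$$

The last condition follows from the others once $t_0$ is large enough.

The original proof rests on three lemmas and four propositions. These in turn use three limit theorems for Gaussian martingales from Le Breton (1992): a law of the iterated logarithm and two results on quadratic functionals. For $a\ge\frac12$ the cost is split into three terms. Two are shown to be negligible, and the third is reduced to those functionals by estimates on weights and jumps.

The proof below needs two short lemmas and quotes none of these results. The main simplification is to integrate the cost in the variable $x=\log V$. It then takes the form

$$\int p(x)\,B(q(x))^2\,\mathrm dx ,$$

where $B$ is a Brownian motion and $p,q$ are deterministic. The initial error affects only the starting point of $B$. The jumps of $V$ are absorbed in $p$ and $q$, for which first-order equivalents suffice. The three regimes then follow, respectively, from a variance bound, Brownian scaling and continuity of paths.

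Several ingredients are borrowed. From Le Breton (1994) we keep the variation of constants, the equivalent of the homogeneous solution and the plan of the proof of Theorem 1. He also uses Lebesgue's change of variable, for one remainder estimate. The representation of a Gauss–Markov process by a rescaled, time-changed Brownian motion goes back to Doob (1949); see also Barczy and Kern (2014). Deriving a strong law from a variance bound along the squares is Rajchman's method (see Chung, 1974, Section 5.1). We know the note of Le Breton (1992) only through his 1994 paper, and claim no priority over the arguments it contains.

Section 2 gives the two lemmas. The theorems are stated and proved in Section 3.

## 2. Preliminaries and auxiliary results

We write $f\sim g$ when $f/g\to1$ at infinity. An equivalence between positive càdlàg functions also holds between their left limits.

Let $B$ be a Brownian motion started from a real number $z$, and put $h(u)=(2u\log\log u)^{1/2}$. We use two classical facts (Revuz and Yor, 1999, Chapters II and III). The first is Khinchin's law:

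$$\limsup_{u\to\infty}|B(u)|/h(u)=1\quad\text{a.s.}$$

The second is the strong Markov property: for a finite stopping time $S$, the process $B(S+\cdot)-B(S)$ is a standard Brownian motion independent of the past up to $S$. Together they show that Khinchin's law persists along a clock with small relative jumps.

**Lemma 1.** *Let $\tau$ be deterministic, nondecreasing and càdlàg, with $\tau_{t_0}=0$, $\tau_\infty=+\infty$ and $\tau_{t-}\sim\tau_t$. Then*

$$\limsup_{t\to\infty}|B(\tau_t)|/h(\tau_t)=1\quad a.s.$$

**Proof.** Khinchin's law gives the upper bound. It also shows that the stopping times

$$S_n=\inf\{u\ge n:\ |B(u)|\ge(1-1/n)h(u)\},\qquad n\ge3,$$

are a.s. finite. For $u>0$, let $u^*=\tau_t$, where $t$ is the first time at which $\tau_t\ge u$. Since $\tau_{t-}\le u\le\tau_t$, we have $u^*\sim u$. As $S_n^*$ is a function of $S_n$, the strong Markov property gives

$$E\,\frac{(B(S_n^*)-B(S_n))^2}{S_n}=E\,\frac{S_n^*-S_n}{S_n}\le\sup_{u\ge n}\frac{u^*-u}{u}\longrightarrow0 .$$

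Hence $B(S_n^*)-B(S_n)=o(S_n^{1/2})$ a.s. along a subsequence. Since $h(S_n^*)\sim h(S_n)$, it follows that $\liminf|B(S_n^*)|/h(S_n^*)\ge1$ along this subsequence. The $S_n^*$ are values of $\tau$ tending to infinity, which proves the lower bound. □

For the rest of this section assume (H) and $V_{t_0}=1$. Then $\delta_t\to0$, so $V_{t-}\sim V_t$. For $x>0$ put

$$\rho(x)=\inf\{t:\ V_t\ge e^x\}.$$

Then $t_0<\rho(x)<+\infty$, and $\rho(x)\le t$ if and only if $x\le\log V_t$. Thus the measure $\mathrm dV$ on $]t_0,+\infty[$ is the image of $e^x\mathrm dx$ under $\rho$. That is, for measurable $f\ge0$,

$$\int_{t_0}^tf(s)\,\mathrm dV_s=\int_0^{\log V_t}f(\rho(x))\,e^x\,\mathrm dx . \tag{2}$$

Moreover $\rho(x)\to\infty$ and $V_{\rho(x)-}\le e^x\le V_{\rho(x)}$, whence

$$V_{\rho(x)-}\sim V_{\rho(x)}\sim e^x . \tag{3}$$

From now on $r=2a-1$.

**Lemma 2.** *Assume* (H) *and $V_{t_0}=1$. The equation $\mathrm d\psi_t=-a\psi_{t-}\,\mathrm dV_t/V_t$ has a positive nonincreasing solution on $[t_0,+\infty[$ with $\psi_t\sim V_t^{-a}$. The function $\tau_t=\int_{t_0}^t(\psi_sV_s)^{-2}\,\mathrm dV_s$ satisfies*

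$$\tau_t\sim V_t^{\,r}/r\ \text{ if } r>0,\qquad \tau_t\sim\log V_t\ \text{ if } r=0,\qquad \tau_\infty<+\infty\ \text{ if } r<0 .$$

**Proof.** Let $\Lambda$ be the continuous part of $\int_{t_0}^{\cdot}\mathrm dV_s/V_s$. By the exponential formula (Jacod and Shiryaev, 1987, Section I.4f), for real $\alpha$ the unique càdlàg solution of $\mathrm dy_t=-\alpha y_{t-}\,\mathrm dV_t/V_t$, $y_{t_0}=1$, is

$$y_\alpha(t)=e^{-\alpha\Lambda_t}\prod_{t_0<s\le t}(1-\alpha\delta_s).$$

Since $\mathrm d(1/V_t)=-\mathrm dV_t/(V_{t-}V_t)$, we have $y_1=1/V$. Consequently

$$V_t^a\,y_a(t)=\frac{y_a(t)}{y_1(t)^a}=\prod_{t_0<s\le t}\frac{1-a\delta_s}{(1-\delta_s)^a}.$$

The factors are positive and equal to $1+O(\delta_s^2)$. By (H), the product therefore converges to some $\kappa\in\,]0,+\infty[$, and we take $\psi=y_a/\kappa$. Now (2) and (3) give

$$\tau_t=\int_0^{\log V_t}w(x)\,e^{rx}\,\mathrm dx,$$

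where $w$ is bounded on bounded intervals and tends to $1$. The three assertions on $\tau$ follow. □

## 3. Main results

Assume (H). Dividing $V$, $m$ and $\sigma^2$ by $V_{t_0}$ changes neither (1) nor the ratios $V_t/\sigma^2$ and $C_t/\sigma^2$, and it shifts $\log V_t$ by a constant. The statements below are unaffected, apart from a constant factor in $\chi$. In the proofs we may therefore take $V_{t_0}=1$.

Put $c=\sigma/|b|=a\sigma/|\beta|$. With $\psi$ and $\tau$ as in Lemma 2, let

$$M_t=z+\int_{t_0}^t\frac{\mathrm dm_s}{bc\,\psi_sV_s},\qquad z=\frac{\theta_0-\theta}{c\,\psi_{t_0}} .$$

The product rule $\mathrm d(\psi M)=M_-\,\mathrm d\psi+\psi\,\mathrm dM$ shows that $c\psi M$ is the solution of (1). The process $M$ is càdlàg and Gaussian, with mean $z$ and covariance $\tau_{s\wedge t}$. It thus has the law of $(B(\tau_t))_{t\ge t_0}$, where $B$ starts from $z$. All our assertions depend only on the law of the process $Z$, so we may suppose that

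$$Z_t=c\,\psi_t\,B(\tau_t),\qquad t\ge t_0 . \tag{4}$$

We begin with the estimate. All limits are taken as $t\to\infty$, and $g(a)=a^2/(2a-1)$.

**Theorem 1** (Le Breton, 1994). *Let $a>0$ and $\theta_0\in\mathbb R$, and assume* (H).

(i) *For $a>\frac12$,*

$$\limsup\Big[\frac{V_t}{2\log\log V_t}\Big]^{1/2}|\theta_t^a-\theta|=\frac{\sigma}{|\beta|}\,g(a)^{1/2}\quad a.s.,$$

$$V_t^{1/2}(\theta_t^a-\theta)\xrightarrow{\mathscr L}\mathrm N\Big(0,\frac{\sigma^2}{\beta^2}\,g(a)\Big).$$

(ii) *For $a=\frac12$,*

$$\limsup\Big[\frac{V_t}{2\log V_t\,\log\log\log V_t}\Big]^{1/2}|\theta_t^a-\theta|=\frac{\sigma}{2|\beta|}\quad a.s.,$$

$$\Big[\frac{V_t}{\log V_t}\Big]^{1/2}(\theta_t^a-\theta)\xrightarrow{\mathscr L}\mathrm N\Big(0,\frac{\sigma^2}{4\beta^2}\Big).$$

(iii) *For $a<\frac12$, $V_t^a(\theta_t^a-\theta)$ converges a.s. to a finite Gaussian random variable $\chi$.*

**Proof.** Let $a\ge\frac12$. By Lemma 2 and $V_{t-}\sim V_t$, we have $\tau_t\to\infty$ and $\tau_{t-}\sim\tau_t$. Put $D_t=c\psi_t\tau_t^{1/2}$. By (4), $Z_t/D_t$ has law $\mathrm N(z\tau_t^{-1/2},1)$, which tends to $\mathrm N(0,1)$. By Lemma 1,

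$$\limsup\frac{|Z_t|}{D_t\,(2\log\log\tau_t)^{1/2}}=1\quad\text{a.s.}$$

Lemma 2 also gives

$$D_t^2\sim\frac{c^2}{rV_t},\qquad \log\log\tau_t\sim\log\log V_t\qquad\text{if } a>\tfrac12,$$

$$D_t^2\sim\frac{c^2\log V_t}{V_t},\qquad \log\log\tau_t\sim\log\log\log V_t\qquad\text{if } a=\tfrac12.$$

In the first case $c^2/r=\sigma^2g(a)/\beta^2$, and in the second $c^2=\sigma^2/(4\beta^2)$. This proves (i) and (ii).

If $a<\frac12$, then $\tau_\infty<+\infty$, and (4) gives $V_t^aZ_t\to\chi=cB(\tau_\infty)$ a.s. □

We turn to the cost.

**Theorem 2** (Le Breton, 1994). *Let $a>0$ and $\theta_0\in\mathbb R$, and assume* (H).

(i) *For $a>\frac12$,*

$$\frac{C_t}{\log V_t}\longrightarrow\frac{\sigma^2}{\beta^2}\,g(a)\quad a.s.$$

(ii) *For $a=\frac12$, with $W$ a standard Brownian motion,*

$$\frac{C_t}{(\log V_t)^2}\xrightarrow{\mathscr L}\frac{\sigma^2}{4\beta^2}\int_0^1W(u)^2\,\mathrm du .$$

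(iii) *For $a<\frac12$, with $\chi$ the limit in Theorem* 1(iii),

$$V_t^{2a-1}C_t\longrightarrow\frac{\chi^2}{1-2a}\quad a.s.$$

**Proof.** By (2) and (4), $C_t=I(\log V_t)$, where

$$I(L)=\int_0^L\xi_x\,\mathrm dx,\qquad \xi_x=p(x)B(q(x))^2,\qquad p(x)=c^2e^x\psi_{\rho(x)-}^2,\qquad q(x)=\tau_{\rho(x)-}.$$

The functions $p$ and $q$ are bounded on bounded intervals, and $q$ is nondecreasing. By (3) and Lemma 2,

$$p(x)\sim c^2e^{-rx},\qquad q(x)\sim\begin{cases}e^{rx}/r&\text{if } r>0,\\ x&\text{if } r=0,\\ \tau_\infty&\text{if } r<0.\end{cases} \tag{5}$$

It remains to study $I(L)$ as $L\to\infty$.

(i) Let $r>0$. By (5), $E\xi_x=p(x)(z^2+q(x))\to c^2/r$, so $EI(L)/L\to c^2/r$. Since $B(u)^2-u$ is a martingale, for $u\le v$ we have

$$\operatorname{Cov}\big(B(u)^2,B(v)^2\big)=\operatorname{Var}\big(B(u)^2\big)=2u^2+4z^2u .$$

Hence, by (5), there is a constant $K$ such that for $0<x\le y$,

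$$\operatorname{Cov}(\xi_x,\xi_y)=p(x)p(y)\big(2q(x)^2+4z^2q(x)\big)\le Ke^{-r(y-x)} .$$

Integrating gives $\operatorname{Var}I(L)\le2KL/r$, so the variances of $I(n^2)/n^2$ are summable. By Chebyshev's inequality and the Borel–Cantelli lemma, $I(n^2)/n^2\to c^2/r$ a.s. Since $I$ is nondecreasing and $(n+1)^2\sim n^2$, we conclude that $I(L)/L\to c^2/r=\sigma^2g(a)/\beta^2$ a.s.

(ii) Let $r=0$. For each $L>0$, the process $B$ has the law of $z+L^{1/2}W(\cdot/L)$. Substituting $x=Lu$ gives

$$\frac{I(L)}{L^2}\overset{\mathscr L}{=}\int_0^1p(Lu)\Big[\frac z{L^{1/2}}+W\Big(\frac{q(Lu)}L\Big)\Big]^2\mathrm du .$$

By (5), $p(Lu)\to c^2$ and $q(Lu)/L\to u$ for each $u\in\,]0,1]$. Moreover $p$ is bounded, and $q(Lu)/L\le q(L)/L\le2$ for large $L$. Bounded convergence therefore applies to each continuous path of $W$. The right-hand side tends a.s. to $c^2\int_0^1W(u)^2\,\mathrm du$, and here $c^2=\sigma^2/(4\beta^2)$.

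(iii) Let $r<0$. By (5) and the continuity of $B$, $e^{rx}\xi_x\to c^2B(\tau_\infty)^2=\chi^2$ a.s. Integrating gives $e^{rL}I(L)\to\chi^2/|r|$ a.s. With $L=\log V_t$, this is the assertion. □

**Remark.** (a) Theorem 2 also holds for $\int_{t_0}^tZ_s^2\,\mathrm dV_s$, as Le Breton (1994, Remark 2(c)) observes. Replace $\rho(x)-$ by $\rho(x)$ in the definitions of $p$ and $q$. By (3), the equivalents (5) remain true, and the rest of the proof is unchanged.

(b) Condition (H) covers Wiener errors, with $V_t=t$ and any $t_0>0$. It also covers i.i.d. Gaussian errors in discrete time, with $V_t=[t]$ and any integer $t_0\ge\max(1,a)$.
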